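# Path Moments: Towards Sharp Stability Laws for Diffusion UNets via Their Long Skip Connections

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinking the long skip connections (LSCs) of a UNet stabilizes the training of diffusion models. Existing explanations rest on upper bounds, some exponential in the depth, which cannot tell which coefficients are needed. We find the exact orders for the random ReLU UNet studied in ScaleLong, for every sequence of coefficients. Let $\kappa_j$ be the coefficient of the $j$-th input–output path and $d_j$ its length. Around a given input, the worst perturbation of any prescribed size is amplified by a factor of order at most $(\sum_j d_j\kappa_j^2)^{1/2}$, at every width and depth. Small perturbations attain this order once the width is a large constant multiple of the depth. In the same regime, the largest Gauss–Newton eigenvalue has order $\sum_j d_j^2\kappa_j^2$. Polynomial decay therefore suffices at initialization. If every layer may move a small fixed distance in operator norm, exponential decay becomes necessary and sufficient for bounded outputs. The main tool is a comparison between ReLU networks and randomly masked linear networks that loses no factor per layer.

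## 1 Introduction

A diffusion model (DM) generates data by repeatedly applying a learned denoiser [2]. The denoiser is often a UNet [3] or a transformer of the same shape [4], in which LSCs carry each encoder feature to the matching decoder block.

**Motivation.** Huang, Zhou, Yan and Lin [1] related unstable DM training to the LSC coefficients. They bounded features and gradients through $\sum_j\kappa_j^2$. They bounded input sensitivity by $\sum_j\kappa_jM_0^j+L_0M_0^N$, where $N$ is the number of LSCs, $M_0>1$ bounds the norm of a pair of blocks, and $L_0$ is the Lipschitz constant of the middle block. This led to their constant scaling (CS) rule $\kappa_j=\kappa^{j-1}$.

Three questions remain. Is the exponential sensitivity real? Which coefficients permit a learning rate independent of depth? Does anything require exponential decay?

**Contribution.** We answer these questions for the architecture analyzed in [1], with norm-preserving initialization. The answers depend on the *path moments* $\Gamma_p=\sum_jd_j^p\kappa_j^2$.

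Our main contribution is a pair of two-sided laws with absolute constants: input sensitivity has order $\sqrt{\Gamma_1}$, and Gauss–Newton sharpness has order $\Gamma_2$. For the standard UNet these orders are $N$ and $N^3$. The sensitivity bound applies to the nonlinear network, however many activations the perturbation switches. It needs no overparameterization, since the input, hidden and output dimensions are equal and arbitrary.

Second, we bound the output over all weights within a fixed operator-norm distance of initialization. This covers any optimizer while it stays in that region. A depth-free bound holds for some positive distance exactly when the coefficients decay exponentially.

These results classify scaling rules. CS gives the smallest order of sensitivity and sharpness obtainable by scaling LSCs alone. Depth-free stability also requires scaling the middle block.

## 2 Preliminaries and other related works

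We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The constants $c,C>0$ are absolute and may change between lines.

**Diffusion model.** The network receives $x=\sqrt{\bar\alpha}\,x_0+\sqrt{1-\bar\alpha}\,\epsilon$ and is trained on the loss $|\epsilon-\mathrm{UNet}_W(x)|^2$. We fix $x$, which covers every input independent of the initial weights.

**UNet-alike network.** As in [1], $\mathrm{UNet}=f_0$, where

$$f_{j-1}(x)=\mathsf b_j\big(\kappa_j\mathsf a_j(x)+f_j(\mathsf a_j(x))\big),\qquad 1\le j\le N,\quad \kappa_j\ge0 .$$

We let $f_N$ be $\kappa_{N+1}>0$ times the middle block; [1] has $\kappa_{N+1}=1$. Each block has $l$ layers and the form

$$x\mapsto W_l\sqrt2\phi\big(W_{l-1}\cdots\sqrt2\phi(W_1x)\big).$$

Here $\phi$ is the ReLU, and all matrices are $m\times m$ with independent $\mathcal N(0,1/m)$ entries. This is He initialization [6], and each block preserves the expected squared norm.

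In [1] the last matrix of each block also has variance $2/m$. By homogeneity, that network is ours with coefficients $2^j\kappa_j$ and $\kappa_{N+1}=2^{N+1/2}$, so our theorems cover it too.

There are $L=(2N+1)l$ layers. The path through LSC $j$ has $d_j=2jl$ layers, and the path through the middle block has $d_{N+1}=L$. Define

$$\Gamma_p=\sum_{j=1}^{N+1}d_j^{\,p}\kappa_j^2 .$$

Conditioning layer by layer gives $\mathbb E|\mathrm{UNet}(x)|^2=\Gamma_0|x|^2$.

**Other related works.** The robustness analyses of LSCs in [1, 5] multiply block norms. For networks without skips, the Jacobian norm has order $\sqrt L$ [7, 8], and [7] proves forward stability in a weight neighborhood that shrinks polynomially with depth. A sharp scaling of residual branches is found in [10]. At one input, a ReLU network has the law of a masked linear network [9]. Our lower bound uses the sign symmetry behind that fact.

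For scalar outputs and input dimension $d$, the global Lipschitz bound of [11] is exponential in depth. The sharp result of [12] requires width at least of order $dL^6\log L$. For linear blocks at infinite width, applying the strong Haagerup inequality [13] to each path gives $C\sum_j\kappa_j\sqrt{d_j}$. For the standard UNet this is $N^{3/2}$, against the true order $N$.

Our proofs build on the Ledoux–Talagrand contraction principle [15], which is applied layerwise to network classes in [16], and on the Chevet–Gordon comparison [17].

## 3 Stability Analysis on UNet

### 3.1 Stability of Forward Propagation

The identity for $\Gamma_0$ says nothing once training moves the weights. We therefore consider

$$\mathcal M(\omega)=\sup\big\{|\mathrm{UNet}_{W+U}(x)|:\ |x|\le1,\ \|U_t\|\le\omega\text{ for every layer }t\big\}.$$

**Theorem 3.1.** *For all $m,N,l$, all coefficients and $0<\omega\le1$,*

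$$\sum_{j}\kappa_j^2e^{\omega d_j/2}\ \le\ \mathbb E\,\mathcal M(\omega)^2\ \le\ C\omega^{-2/3}\Big(\sum_j\kappa_je^{C\omega^{2/3}d_j}\Big)^2 .$$

The worst-case growth factor per layer thus tends to $1$ as $\omega\to0$. A product of operator norms cannot show this, because $\|W_t\|\approx2$ already at initialization. The exponent $2/3$ parallels the resolvent estimates of [14].

### 3.2 Stability of Backward Propagation

The network is almost surely differentiable in $W$, by Rademacher's theorem. Let $\Theta$ be the $m\times m$ matrix $(\partial_W\mathrm{UNet}_W(x))(\partial_W\mathrm{UNet}_W(x))^\top$. It has the same nonzero eigenvalues as the Gauss–Newton matrix of half the loss. Gradient descent on the linearized loss has its stability threshold at step size $1/\lambda_{\max}(\Theta)$. By homogeneity we take $|x|=1$.

**Theorem 3.2.** *Let $K\ge2$ and $\delta_K=C(K^{-2}\log K+L/m)$.*

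*(a) With probability at least $1-\delta_K$,*

$$c\,\Gamma_2\le\lambda_{\max}(\Theta)\le K^2\Gamma_2,$$

*and, if $l\ge2$, also $\Gamma_0/2\le\lambda_{\min}(\Theta)\le2\Gamma_0$.*

*(b) For each $r>0$, with probability at least $1-\delta_K-L(CLr)^{m/L}$, every $U$ with $\sum_t\|U_t\|_F^2\le r^2$ satisfies*

$$|\mathrm{UNet}_{W+U}(x)-\mathrm{UNet}_W(x)|\le Kr\sqrt{\Gamma_2}.$$

The largest stable step size therefore has order $1/\Gamma_2$. For $l\ge2$, the condition number of $\Theta$ has the order of the mean squared path length $\Gamma_2/\Gamma_0$. Part (b) bounds the output oscillation caused by finite updates, without linearizing.

### 3.3 Robustness on Noisy Input

Let $\mathcal R(x,\rho)=\sup_{|y-x|\le\rho}|\mathrm{UNet}(y)-\mathrm{UNet}(x)|$. The perturbation may depend on all the weights.

**Theorem 3.3.** *For all $m,N,l$, all coefficients, and all $x$, $\rho>0$ and $K\ge2$,*

$$\mathbb P\big(\mathcal R(x,\rho)>K\rho\sqrt{\Gamma_1}\big)\le C\,\frac{\log K}{K^2},\qquad\text{hence}\qquad \mathbb E\,\mathcal R(x,\rho)\le C\rho\sqrt{\Gamma_1}.$$

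*Conversely, if $x\ne0$, then with probability at least $1-CL/m$,*

$$\lim_{\rho\to0}\mathcal R(x,\rho)/\rho\ \ge\ \tfrac12\sqrt{\Gamma_1}.$$

At initialization, the weight $M_0^j$ in [1, Theorem 3.4] is thus replaced by $\sqrt{d_j}$, and the paths add in squares. Adding them in squares is the main difficulty. The paths share their weights and pass through the same nonlinear decoder, so the output cannot be split into one term per path.

## 4 Theory-inspired Scaling of Long Skip Connections

### 4.1 Constant Scaling Rules

For fixed $l$ and $0<\kappa<1$, the theorems give the following orders in $N$.

| Coefficients | Squared output $\Gamma_0$ | Sensitivity $\sqrt{\Gamma_1}$ | Sharpness $\Gamma_2$ |
|---|---|---|---|
| $\kappa_j=1$ or $1/\sqrt2$, with $\kappa_{N+1}=1$ | $N$ | $N$ | $N^3$ |
| CS: $\kappa_j=\kappa^{j-1}$, with $\kappa_{N+1}=1$ | $1$ | $\sqrt N$ | $N^2$ |
| CS with $\kappa_{N+1}=\kappa^N$ | $1$ | $1$ | $1$ |

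If $\kappa_{N+1}=1$, then $\Gamma_p\ge L^p$, so no choice of LSC coefficients improves on the second row. Multiplying each skip by $1/\sqrt2$ changes only constants. Multiplying each *merged sum* by $1/\sqrt2$ also scales the middle path and gives the orders of the third row.

### 4.2 Depth-free Scaling Rules

Theorems 3.1–3.3 immediately give the following criteria.

**Corollary 4.1.** *Fix $l$ and a positive sequence $(\kappa_j)_{j\ge1}$, and use its first $N+1$ terms at depth $N$.*

1. *$\sup_{m,N,x,\rho}\mathbb E\,\mathcal R(x,\rho)/\rho<\infty$ if and only if $\sum_jj\kappa_j^2<\infty$.*
2. *The median of $\lambda_{\max}(\Theta)$ is bounded over all $N$ and $m\ge CL$ if and only if $\sum_jj^2\kappa_j^2<\infty$.*
3. *$\sup_{m,N}\mathbb E\,\mathcal M(\omega)^2<\infty$ for some $\omega>0$ if and only if $\limsup_j\kappa_j^{1/j}<1$.*

For $\kappa_j=\kappa^{j-1}$ with $2/3\le\kappa<1$, the critical distance in item 3 lies between $c\,(l^{-1}\log(1/\kappa))^{3/2}$ and $2l^{-1}\log(1/\kappa)$.

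## 5 Discussion

**Limitations.** Like the theory in [1], ours omits convolution, attention and normalization. Theorems 3.2 and 3.3 concern a given input and weights at or near initialization, whereas the robustness bound of [1] is deterministic. We prove no convergence result for the nonlinear loss and report no experiments. Theorem 3.1 concerns worst-case weight changes, and its exponents $1$ and $2/3$ do not match. With $\kappa_{N+1}=1$, reversing CS leaves all three orders unchanged, so the advantage of the decaying direction observed in [1] is not explained at this level.

**Conclusion.** The mass, first moment and second moment of the path lengths govern output size, input sensitivity and sharpness, respectively. An exponential moment decides whether outputs stay bounded when all layers move.

# Appendix

Appendix A states a general response theorem and proves the comparison lemmas. Appendix B proves that theorem. Appendix C deduces the results of Section 3.

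## A Preliminaries

### A.1 A general response theorem

Multiplying all $N+1$ coefficients by a positive constant multiplies the output by that constant, for any weights. We may therefore assume $\kappa_{N+1}=1$.

Number the layers $t=1,\dots,L$. Put $(\nu_t,\Pi_t)=(1,\mathrm{id})$ if $l\mid t$ (a linear layer) and $(\nu_t,\Pi_t)=(2,\phi)$ otherwise. Let $\sigma_t=\sqrt{\nu_t}\,\Pi_t$. Put $\bar\kappa_t=\kappa_j$ if $t=L-jl$ with $1\le j\le N$, and $\bar\kappa_t=0$ otherwise. Every LSC joins two linear layers.

Fix $\alpha_0,\dots,\alpha_L\ge0$, not all zero. For $\zeta=(\zeta_0,\dots,\zeta_L)$ in the unit ball of $\mathbb R^{m(L+1)}$, define

$$h_0=x+\alpha_0\zeta_0,\qquad h_t=\sigma_t(W_th_{t-1}+\bar\kappa_th_{L-t}+\alpha_t\zeta_t).$$

Then $h_L(0)=\mathrm{UNet}(x)$. Put

$$\Delta_t=h_t(\zeta)-h_t(0),\qquad R_t=\sup_\zeta|\Delta_t|,\qquad e_t=\bar\kappa_t\Delta_{L-t}+\alpha_t\zeta_t,$$

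$$S_0=\alpha_0^2,\qquad \mu_t=\alpha_t^2+\bar\kappa_t^2S_{L-t},\qquad S_t=S_{t-1}+\mu_t,\qquad \Sigma=\sum_{t=0}^LS_t .$$

**Theorem A.1.** *(a) For $K\ge2$, $\ \mathbb P(R_L>K\sqrt\Sigma)\le CK^{-2}\log K$.*

*(b) If $x\neq0$, then with probability at least $1-CL/m$ no ReLU preactivation vanishes at $\zeta=0$ and $\|\partial_\zeta h_L(0)\|^2\ge\Sigma/2$.*

For upper bounds we multiply each ReLU preactivation by an independent uniform sign. We write $\varepsilon_t$ for the diagonal matrix of these signs, with $\varepsilon_t=I$ at linear layers. Absorbing $\varepsilon_t$ into $W_t$ and $\zeta_t$ shows that the law of $(R_t)_t$ is unchanged. Let $\mathcal F_t$ be generated by the first $t$ layers.

The *masked network* consists of the linear maps

$$T_0\zeta=\alpha_0\zeta_0,\qquad E_t\zeta=\bar\kappa_tT_{L-t}\zeta+\alpha_t\zeta_t,\qquad T_t=D_t(W_tT_{t-1}+E_t).$$

Here $D_t=I$ at linear layers. At ReLU layers, $D_t$ is diagonal with independent entries uniform on $\{0,\sqrt2\}$. By induction, $\mathbb E\|T_t\|_F^2=mS_t$ and $\mathbb E\|E_t\|_F^2=m\mu_t$.

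### A.2 Standard facts

Throughout, $g,g'\sim\mathcal N(0,I/m)$ and $\gamma\sim\mathcal N(0,1/m)$ are independent of each other and of the network.

For processes on a finite index set, write $X\preceq Y$ if $\mathbb E\max(X+J)\le\mathbb E\max(Y+J)$ for every deterministic function $J$. This relation is transitive and may be checked conditionally. A summand that does not depend on the index may be replaced by its mean. Comparisons extend to our continuous index sets by monotone convergence.

**(F1)** If $X,Y$ are centered Gaussian processes with $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$ for all $i,j$, then $X\preceq Y$. This is the Sudakov–Fernique inequality with equal means [18].

**(F2)** For $X=|D_tg|$, or $X=|sg+v|$ with fixed $s,v$, we have $\|X\|_p\le e^{p/m}\|X\|_2$. Indeed, $|D_tg|$ has the law of $|\sigma_t(g)|$. After normalizing to $\|X\|_2=1$, each variable is thus a $\sqrt{2/m}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives $\mathbb EX^p\le\mathbb Ee^{p(X-1)}\le e^{p^2/m}$. Also, $|D_tg|^2$ has mean $1$ and variance at most $5/m$.

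**(F3)** If a random compact set $H\ni0$ is independent of $g$ and $p\ge2$, then

$$\big\|\sup\nolimits_H|h|\big\|_p\le C\sqrt{m/p}\,\big\|\sup\nolimits_H\langle g,h\rangle\big\|_p .$$

To see this, keep only $0$ and a longest vector of $H$ on the right.

### A.3 Comparison with the masked network

**Lemma A.2.** *Let $\delta,J$ be real functions on a finite set and let $z,v\in\mathbb R$. Let $\varepsilon,\varepsilon'$ be uniform signs and $\beta$ uniform on $\{0,1\}$, all independent. Put $X=\phi(\varepsilon(z+\delta))-\phi(\varepsilon z)$. For convex nondecreasing $\Phi$,*

$$\mathbb E\Phi\big(\max[\varepsilon'vX+J]\big)\le\mathbb E\Phi\big(\max[\varepsilon'v\beta\delta+J]\big),\tag{1}$$

$$\mathbb E\Phi\big(\max[X^2+2\varepsilon'vX+J]\big)\le\mathbb E\Phi\big(\max[\phi(\varepsilon\delta+\varepsilon'v)^2-\phi(\varepsilon'v)^2+J]\big).\tag{2}$$

*Proof.* Assume $v\ge0$. Each side involves four equally likely functions of $u=\delta$, all vanishing at $0$. Call them $\psi_i$ on the left and $\tilde\psi_i$ on the right.

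In (1), both families have derivatives $v,0,0,-v$ at almost every $u$. Number the $\tilde\psi_i$ in this order.

In (2), the left derivatives are $2u'+2v,\ 2u'-2v,\ 0,\ 0$, for some $u'$ between $0$ and $u$. The right derivatives are

$$2(u+v)_+,\qquad2(u-v)_+,\qquad-2(-u-v)_+,\qquad-2(v-u)_+ .$$

In this order they are the decreasing rearrangement of $2u+2v,\ 2u-2v,\ 0,\ 0$.

In both cases, therefore, any $j$ left derivatives sum to at most the first $j$ right derivatives when $u>0$. They sum to at least the last $j$ right derivatives when $u<0$.

Take any subset of the four left maxima, and let $\delta_i$ be the values of $\delta$ at maximizers. Assign the nonnegative $\delta_i$, largest first, to $\tilde\psi_1,\tilde\psi_2,\dots$. Assign the negative ones, smallest first, to $\tilde\psi_4,\tilde\psi_3,\dots$. Call this injective assignment $\pi$. Integrating the derivative inequalities from $0$ gives $\sum\psi_i(\delta_i)\le\sum\tilde\psi_{\pi(i)}(\delta_i)$.

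So any $j$ left maxima sum to at most the $j$ largest right maxima. This is weak majorization, which implies the inequality for sums of convex nondecreasing functions [19]. ∎

**Lemma A.3.** *Fix $t$, a scalar $\lambda$, a vector $v$, and vectors $b_u$ for the linear layers $u\le t$. For $p\ge1$,*

$$\Big\|\sup_\zeta\Big[\lambda\langle g,\Delta_t\rangle+\sum_u\langle b_u,\Delta_u\rangle+\langle v,\zeta\rangle\Big]\Big\|_p\le\Big\|\,\Big|\lambda T_t^\top g+\sum_uT_u^\top b_u+v\Big|\,\Big\|_p .$$

*Proof.* We replace $\Delta_u$ by $D_u(W_u\Delta_{u-1}+e_u)$ for $u=t,t-1,\dots,1$. At a linear layer this is an identity.

When we reach a ReLU layer $u$, the expression is linear in $\Delta_u$. Its coefficient is $\lambda g$ if $u=t$. Otherwise it is $W_{u+1}^\top y$, where neither $y$ nor the other terms involve $W_{u+1}$ or $\varepsilon_u$. The coefficient is thus conditionally an isotropic Gaussian vector, with independent uniform signs.

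Condition on everything except these signs and $\varepsilon_u$. Apply (1) to each neuron in turn, with $\Phi(s)=s_+^p$. The $p$-th moment does not decrease. After the last replacement the expression is linear in $\zeta$, and its supremum is the stated norm. ∎

**Lemma A.4.** *For $p\ge2$, both $R_t$ and $\|T_t\|$ have $L^p$ norm at most $C\sqrt{m/p}\,e^{(t+1)p/m}\sqrt{S_t}$. Moreover,*

$$\mathbb ER_t^2\le C\min(m,t+1)S_t .\tag{3}$$

*Proof.* By (F3) and Lemma A.3, both norms are at most $C\sqrt{m/p}\,\||T_t^\top g|\|_p$. We have $T_t^\top g=(\alpha_uy_u)_{u\le t}$, where

$$y_t=D_tg,\qquad y_u=D_u(W_{u+1}^\top y_{u+1}+\bar\kappa_{L-u}y_{L-u}),$$

with $D_0=I$ and $y_u=0$ for $u>t$. Skip terms occur only when $D_u=I$. Hence (F2), applied conditionally, and Minkowski's inequality in $L^{p/2}$ give

$$\||y_u|\|_p^2\le e^{2p/m}\big(\||y_{u+1}|\|_p^2+\bar\kappa_{L-u}^2\||y_{L-u}|\|_p^2\big).$$

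For $p=2$ there is equality without the exponential. Induction and summation give $\||T_t^\top g|\|_p^2\le e^{2(t+1)p/m}S_t$, while $\mathbb E|T_t^\top g|^2=S_t$.

For (3), the last identity gives $\mathbb ER_t^2\le CmS_t$. When $m\ge2(t+1)$, take $p=m/(t+1)$. ∎

Bound (3) charges every path the full depth $L$. To charge each path only its own length, we propagate a quadratic term together with the linear one.

### A.4 A quadratic comparison for one layer

**Lemma A.5.** *Fix a layer $(W,\varepsilon,\nu,\Pi,\sigma)$ and an integer $k\ge1$. There is a random triple $(\theta,\eta,b)\in[c,C]^2\times\mathbb R^m$, independent of $g$, whose law depends only on $m,k,\nu$, with these properties.*

*(i) $\mathbb E\theta\ge1-Ce^{-cm}$, and $|\log\mathbb E\theta^p\eta^q|\le C(m^{-1}+k^{-2})$ for $|p|,|q|\le4$.*

*(ii) Given $(\theta,\eta)$, the vector $b$ is symmetric. Also $\mathbb Ebb^\top\le I/m$.*

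*(iii) Let $\Delta,e$ be deterministic $\mathbb R^m$-valued functions on a finite set, with $|\Delta|,|e|\le R$. Let $s\ge20\sqrt kR$. Put $\Delta'=\sigma(\varepsilon(z+W\Delta+e))-\sigma(\varepsilon z)$, where the vector $z$ may depend on $W$. Then*

$$|\Delta'|^2+2s\langle g,\Delta'\rangle\ \preceq\ \theta|\Delta|^2+2\eta s\Big(\sqrt{1+\tfrac1k}\,\langle g,\Delta\rangle+\langle b,e\rangle\Big)+\frac R{\sqrt k}|\langle b,e\rangle|+C\,\mathrm{Err},$$

*where $\mathrm{Err}=\mathbb E\max\langle g,\Delta\rangle^2+\max|e|^2+s^2e^{-cm}$.*

*Proof.* Write $s_0=s/\sqrt\nu$, $r=|\Delta|$, $a=\sqrt{s_0^2+r^2}$ and $w=\langle g,\Delta\rangle$. Note that $s_0^2\ge200kR^2$.

*Step 1: removing $z$.* Let $Z=W\Delta+s_0g+\varepsilon e$. The left side of (iii) is

$$\preceq\ \nu|\Pi Z|^2-\nu|\Pi(s_0g)|^2\ \preceq\ \nu|\Pi Z|^2-s_0^2 .$$

At a linear layer the first relation is an identity. At a ReLU layer, condition on $W$ and the $|g_i|$, apply (2) to each neuron, and absorb $\varepsilon$ into $W$. The second relation replaces a summand by its mean. In Steps 2 and 3 we condition on $\varepsilon$.

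*Step 2: removing $W$.* Let $\mathcal K$ be the cone $\Pi(\mathbb R^m)$ and put $n(Z)=\max\{\langle u,Z\rangle:u\in\mathcal K,\ |u|=1\}$. Then $n(Z)_+=|\Pi Z|$, and for real $y$,

$$(n(Z)+y)_+^2=\sup_{u\in\mathcal K}\big[2\langle u,Z\rangle+2y|u|-|u|^2\big].\tag{4}$$

Jensen's inequality gives $\mathbb E_\gamma(n(Z)+a\gamma)_+^2\ge|\Pi Z|^2$. We need a slightly stronger bound. Outside an event of probability $Ce^{-cm}$, we have $\|W\|\le3$ and $|\Pi g|\ge2/3$. Then $n(Z)\ge\frac23s_0-4R\ge a/4$ at every index, so

$$\mathbb E_\gamma(n(Z)+a\gamma)_+^2\ge|\Pi Z|^2+(1-e^{-m/32})s_0^2/m .$$

Next consider the Gaussian processes

$$\langle u,W\Delta+s_0g\rangle+a|u|\gamma\qquad\text{and}\qquad a\langle u,g'\rangle+|u|(w+s_0\gamma).$$

Between indices $(u_1,\Delta^{(1)})$ and $(u_2,\Delta^{(2)})$, the first covariance minus the second equals

$$m^{-1}\big(|u_1||u_2|-\langle u_1,u_2\rangle\big)\big(a_1a_2-s_0^2-\langle\Delta^{(1)},\Delta^{(2)}\rangle\big).$$

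This is nonnegative and vanishes on the diagonal, so (F1) applies to (4). Combining these facts with Jensen's inequality for the maximum, we get

$$\nu|\Pi Z|^2-s_0^2\ \preceq\ \nu\big(|\Pi(ag'+\varepsilon e)|+s_0\gamma+w\big)_+^2-s_0^2\Big(1+\frac\nu m\Big)+Cs^2e^{-cm}.\tag{5}$$

*Step 3: expanding the square.* Let $\chi=|\Pi g'|$ and $\mathcal G=\{\frac12\le\chi\le2,\ |\gamma|\le\frac14\}$. Then $\mathbb P(\mathcal G^c)\le Ce^{-cm}$. On $\mathcal G$ set

$$\theta=\nu\chi(\chi+\gamma+|\gamma|/k),\qquad\eta=\sqrt\nu(\chi+\gamma),\qquad b=\varepsilon\Pi g'/\chi .$$

Off $\mathcal G$ set $(\theta,\eta,b)=(1,1,0)$. There, all index-dependent terms on the right sides of (5) and (iii) have absolute value at most $Cs^2(1+|g|^2+|g'|^2+\gamma^2)$. So $\mathcal G^c$ costs at most $Cs^2e^{-cm}$.

On $\mathcal G$ we have

$$|\Pi(ag'+\varepsilon e)|\le|a\Pi g'+\varepsilon e|\le a\chi+\langle b,e\rangle+|e|^2/s_0 .$$

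Put $P=a\chi+s_0\gamma\in[0,3s_0]$. The square in (5) is then at most

$$P^2+2P\langle b,e\rangle+2Pw+C(\max|e|^2+\max w^2).$$

Now $P=s_0(\chi+\gamma)+\chi(a-s_0)$ and $0\le a-s_0\le r^2/(2s_0)$. Therefore

$$\nu P^2=s_0^2\eta^2+\nu\chi(\chi+\gamma)r^2-\nu\chi\gamma(a-s_0)^2\le s_0^2\eta^2+\theta r^2,$$

$$2\nu P\langle b,e\rangle\le2\eta s\langle b,e\rangle+Rk^{-1/2}|\langle b,e\rangle| .$$

Replace the index-independent summands by their means. Since $\mathbb E[\eta^21_{\mathcal G}]\le1+\nu/m$, the term $s_0^2\eta^2$ is cancelled by the negative constant in (5).

Finally, on the ball of radius $R$, the map $\Delta\mapsto P\Delta$ has Lipschitz constant

$$\sup_{r\le R}\big(P+rP'(r)\big)\le s_0(\chi+\gamma)+3R^2/s_0\le s_0(\chi+\gamma)\sqrt{1+1/k}.$$

Conditionally on $(g',\gamma)$, (F1) replaces $2\nu Pw$ by $2\eta s\sqrt{1+1/k}\,w$. This proves (iii).

Property (ii) follows from the sign and permutation symmetry of $b$. For (i), recall that $\nu\chi^2$ has mean $1$ and variance at most $5/m$. Hence $\mathbb E(\theta-1)^2$, $\mathbb E(\eta-1)^2$ and $|\mathbb E\eta-1|$ are at most $C/m$, and

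$$-Ce^{-cm}\le\mathbb E\theta-1\le C/(k\sqrt m)+Ce^{-cm}.$$

Taylor's formula on $[c,C]^2$ and $2/(k\sqrt m)\le m^{-1}+k^{-2}$ complete the proof. ∎

## B The proof of Theorem A.1

### B.1 The upper bound

We show that for every $R>0$,

$$\mathbb P(R_L>R)\le C\Sigma/R^2+Ce^{-cm}.\tag{6}$$

This gives (a) when $e^{-cm}\le K^{-2}$. Otherwise $m\le C\log K$, and (a) follows from (3) and Markov's inequality. In proving (6), we may assume that $m$ exceeds an absolute constant.

*The potential.* Let $n=\min(m,(N+1)l)$ and $t_0=L-n$. Since $t_0\ge Nl$, every $e_t$ with $t>t_0$ is $\mathcal F_{t_0}$-measurable. We count layers backward by $k=L-t+1$.

For $k\le n$, take a triple $(\theta_k,\eta_k,b_k)$ from Lemma A.5 for the corresponding layer. Take these triples independent of each other and of the network. For $k\le n+1$ put

$$\tau_k=\prod_{u<k}\theta_u,\qquad\pi_k=\prod_{u<k}\eta_u,\qquad\lambda_k=20\sqrt k\,\pi_k\max_{u\le k}\frac{\tau_u}{\pi_u}.$$

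Then $\lambda_k\ge20\sqrt k\,\tau_k$ and $\lambda_{k+1}\ge\eta_k\lambda_k\sqrt{1+1/k}$.

Because $n\le m$, property (i) places $\mathbb E\tau_k^p\pi_k^q$ in $[c,C]$ for $|p|,|q|\le4$. The sequence $\tau_u/\pi_u$, divided by its mean, is a martingale. Property (i), Doob's $L^4$ inequality and Cauchy–Schwarz thus give

$$\mathbb E\tau_k\ge\tfrac34,\qquad\mathbb E\tau_k^2\le C,\qquad\mathbb E\lambda_k^2+\mathbb E(\lambda_k^2/\tau_k)\le Ck .\tag{7}$$

Let $\mathbb E'$ integrate over $g$ and the triples only. For $t_0\le t\le L$ define

$$\ell_t(\zeta)=\lambda_k\langle g,\Delta_t\rangle+\sum_{u<k}\lambda_u\eta_u\langle b_u,e_{L-u+1}\rangle,$$

$$V_t=\mathbb E'\Big(\sup_\zeta\big[\tau_k|\Delta_t|^2+2R\ell_t\big]+\frac{R^2}8\sum_{u<k}\frac1{u^2}-\frac{R^2}2\Big)_+ .$$

Since $\mathbb E'\ell_t=0$, Jensen's inequality shows that $V_t\ge R^2/4$ whenever $R_t>R$.

*One step.* Suppose $t>t_0$, $R_{t-1}\le R$ and $\sup|e_t|\le R$. Condition on $\mathcal F_{t-1}$ and on the triples with index below $k$. Apply Lemma A.5 with $s=R\lambda_k/\tau_k$, and multiply by $\tau_k$. The positive part in $V_t$ is represented by one extra index with $\Delta=e=0$ and offset $J=0$.

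By (F1), we may increase the resulting coefficient of $\langle g,\Delta_{t-1}\rangle$ to $2R\lambda_{k+1}$. Also,

$$\tau_kRk^{-1/2}|\langle b_k,e_t\rangle|\le\frac{R^2}{8k^2}+2k\tau_k^2\sup\langle b_k,e_t\rangle^2,$$

and the left side vanishes at the extra index. Using (7), we obtain $\mathbb E[V_t\mid\mathcal F_{t-1}]\le V_{t-1}+C\,\mathrm{err}_t$, where

$$\mathrm{err}_t=\mathbb E'\sup\langle g,\Delta_{t-1}\rangle^2+\sup|e_t|^2+k\,\mathbb E'\sup\langle b_k,e_t\rangle^2+kR^2e^{-cm}.$$

*Summing the errors.* Lemma A.3, applied with both signs, gives

$$\mathbb E\sup\langle g,\Delta_{t-1}\rangle^2\le2S_{t-1},\qquad\mathbb E\sup\langle b_k,e_t\rangle^2\le2\mu_t .$$

A skip entering layer $t$ starts at layer $L-t=k-1$. This is where the symmetry of the UNet is used: (3) gives $\mathbb E\sup|e_t|^2\le Ck\mu_t$. Moreover,

$$(n+1)S_{t_0}+\sum_{t>t_0}(L-t+1)\mu_t=\sum_{t\ge t_0}S_t\le\Sigma .\tag{8}$$

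Hence $\sum_{t>t_0}\mathbb E\,\mathrm{err}_t\le C\Sigma+CR^2e^{-cm}$.

*The initial value.* We have $\frac18\sum_u u^{-2}\le\frac14$ and $2Ry-R^2/4\le4y^2$. Therefore

$$\mathbb EV_{t_0}\le C\,\mathbb ER_{t_0}^2+4\,\mathbb E(\sup\ell_{t_0})^2 .$$

Since $\min(m,t_0+1)\le n$, the first term is at most $C\Sigma$ by (3) and (8). For the second, apply Lemma A.3 conditionally on the triples:

$$\mathbb E(\sup\ell_{t_0})^2\le\mathbb E\Big|\lambda_{n+1}T_{t_0}^\top g+\sum_{k\le n}\lambda_k\eta_kE_{L-k+1}^\top b_k\Big|^2 .$$

The summands are orthogonal in $L^2$ by (ii). By (ii), (7) and (8), their second moments sum to at most $C\Sigma$.

*Stopping.* The event $B=\{\sup|e_t|\le R\text{ for all }t>t_0\}$ belongs to $\mathcal F_{t_0}$. Markov's inequality and (8) give $\mathbb P(B^c)\le C\Sigma/R^2$. On $B$, stop at the first $t\ge t_0$ with $R_t>R$, or at $L$ if there is none. Summing the one-step inequality up to this time yields

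$$\tfrac14R^2\,\mathbb P(R_L>R,\ B)\le\mathbb EV_{t_0}+C\sum_{t>t_0}\mathbb E\,\mathrm{err}_t\le C\Sigma+CR^2e^{-cm}.$$

This proves (6). ∎

### B.2 The lower bound

We may assume $m\ge CL$. We first treat the masked network, conditioned on all masks being nonzero. This event has probability at least $1-L2^{-m}\ge\frac12$. Under the conditioning the layers remain independent, expectations of nonnegative variables at most double, and $\mathbb ED_t^2=\varsigma_tI$ with $1\le\varsigma_t\le1+C/m$.

*Frobenius norms.* Put

$$F_t=\|T_t\|_F^2/m,\qquad F_t'=F_{t-1}+\alpha_t^2+\bar\kappa_t^2F_{L-t}=\big(\|T_{t-1}\|_F^2+\|E_t\|_F^2\big)/m .$$

Given the past, $F_t$ has mean $\varsigma_tF_t'$ and variance at most $C(F_t')^2/m$. At a ReLU layer, this follows by averaging over the $m$ rows, which are i.i.d. before the conditioning. At a linear layer, the terms quadratic and linear in $W_t$ have variances at most $2F_{t-1}^2/m$ and $4(F_t')^2/m$.

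By induction, $\mathbb EF_t'\ge S_t$ and $\|F_t'\|_2\le(1+C/m)^tS_t$. Consequently,

$$\|F_t'-S_t\|_2\le C\sqrt{L/m}\,S_t .\tag{9}$$

Put $O_t=\|T_{t-1}\|^2+\|E_t\|^2$. Lemma A.4 with $p=m/L\ge4$ gives $\|O_t\|_2\le CLS_t$.

*A test vector.* Starting from a fixed unit vector $v_0$, define

$$\chi_t=|D_tW_tv_{t-1}|,\qquad v_t=D_tW_tv_{t-1}/\chi_t,\qquad A_t=|T_t^\top v_t|^2 .$$

Let $Q$ be the projection onto $v_{t-1}^\perp$. Given the past, $W_tv_{t-1}$ and $W_tQ$ are independent. Since $D_tv_t=\sqrt{\nu_t}\,v_t$, we have in conditional law

$$T_t^\top v_t=\chi_tT_{t-1}^\top v_{t-1}+Y,\qquad Y=\sqrt{\nu_t}\,\big(T_{t-1}^\top Qg'+E_t^\top v_t\big).$$

Given also $\chi_t$, the vector $v_t$ is symmetric with covariance $I/m$. It follows that

$$\mathbb E[A_t\mid\mathcal F_{t-1}]=(\varsigma_t-\nu_t/m)A_{t-1}+\nu_tF_t',$$

$$\mathrm{Var}(A_t\mid\mathcal F_{t-1})\le\frac Cm\big(A_{t-1}^2+A_{t-1}O_t+F_t'O_t\big).$$

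The three variance terms come from $\chi_t^2A_{t-1}$, the cross term and $|Y|^2$. For $|Y|^2$ at a linear layer, use the Gaussian and spherical Poincaré inequalities. At a ReLU layer, $|Y|^2=2|T_{t-1}^\top Qg'|^2+2\alpha_t^2$, and the Gaussian one suffices.

These formulas give $\|A_t\|_2\le(1+C/m)\|A_{t-1}\|_2+CS_t$, so $\|A_t\|_2\le C\Sigma$. The martingale differences $\xi_t=A_t-\mathbb E[A_t\mid\mathcal F_{t-1}]$ therefore satisfy

$$\sum_t\mathbb E\xi_t^2\le\frac Cm\sum_t(\Sigma^2+\Sigma LS_t)\le C\Sigma^2L/m .$$

Since $A_0=S_0$,

$$\|T_L\|^2\ge A_L\ge S_0+\sum_tF_t'-\frac2m\sum_tA_{t-1}+\sum_t\xi_t .$$

By (9), the right side is within $C\Sigma\sqrt{L/m}$ of $\Sigma$ in $L^2$. Chebyshev's inequality gives $\|T_L\|^2\ge\Sigma/2$ with probability at least $1-CL/m$.

*Returning to ReLU.* We use the sign symmetry of [9]. Fix nonzero masks, and let $M$ be the number of ReLU neurons. In the linear network with these masks, all $M$ preactivations at $x$ are almost surely nonzero.

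At a ReLU layer $t$, negate row $i$ of $W_t$ and column $i$ of $W_{t+1}$. This preserves the law of the weights and the value of $\|T_L\|$, and it flips exactly one of the $M$ preactivations. Given $\|T_L\|$, their signs therefore agree with the masks with probability $2^{-M}$. When they agree, $\partial_\zeta h_L(0)=T_L$.

The agreement events for different masks are disjoint. Summing over the nonzero masks shows that (b) holds with probability at least $(1-L2^{-m})(1-CL/m)$. ∎

## C The proofs of the main theorems

Let $q_t=1+\sum_{u\le t}\bar\kappa_u^2$.

### C.1 The proof of Theorem 3.1

*Upper bound.* Let $H_0$ be the unit ball, write $\operatorname{rad}H=\sup_H|h|$, and define the Minkowski sums

$$H_t=\sigma_t(W_tH_{t-1})+\bar\kappa_tH_{L-t}+\sqrt2\,\omega\operatorname{rad}(H_{t-1})H_0 .$$

The set $H_t$ contains $0$ and every feature at layer $t$ allowed in the definition of $\mathcal M(\omega)$.

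Take $p=\max(2,\omega^{2/3}m)$ and put $n_t=\|\sup_{H_t}\langle g,h\rangle\|_p$. By (F3), $\|\operatorname{rad}H_t\|_p\le C\omega^{-1/3}n_t$. The variables $|D_tg|$ and $|g|$ have $L^p$ norm at most $e^{\omega^{2/3}}$, by (F2) if $p>2$ and directly if $p=2$.

The rows of $W_t$ are symmetric. So (1) with $z=0$ bounds the contribution of the first summand of $H_t$ by

$$\big\|\sup\nolimits_{H_{t-1}}\langle W_t^\top D_tg,h\rangle\big\|_p=\||D_tg|\|_p\,n_{t-1}.$$

The third summand contributes at most $C\omega^{2/3}n_{t-1}$. Hence

$$n_t\le e^{C\omega^{2/3}}n_{t-1}+\bar\kappa_tn_{L-t}.$$

Unrolling gives $n_L\le C\sum_j\kappa_je^{C\omega^{2/3}d_j}$. We conclude from $\|\mathcal M(\omega)\|_2\le C\omega^{-1/3}n_L$.

*Lower bound.* Fix a unit input and choose the $U_t$ in order. Let $h$ be the current perturbed feature and $v=\Pi_t(W_th)$. Take $U_t=\omega vh^\top/(|v||h|)$, or $U_t=0$ if $v=0$. For $h\ne0$, put $\chi=|\sigma_t(W_th)|/|h|$. Then

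$$|\sigma_t((W_t+U_t)h)|^2\ge(\chi^2+2\omega\chi)|h|^2 .$$

Since $\mathbb E\chi^2=1$ and $\mathbb E\chi^4\le6$, Hölder's inequality gives $\mathbb E\chi\ge6^{-1/2}$. The expected gain is thus at least $1+2\omega/\sqrt6\ge e^{\omega/2}$.

At a linear layer, $(W_t+U_t)h$ is conditionally symmetric, so its cross term with the skip has mean zero. The perturbed features therefore satisfy

$$\mathbb E|h_t|^2\ge e^{\omega/2}\,\mathbb E|h_{t-1}|^2+\bar\kappa_t^2\,\mathbb E|h_{L-t}|^2 .$$

Unrolling proves the claim. ∎

### C.2 The proof of Theorem 3.2

We may assume $m\ge CL$. We first show that, with probability at least $1-CL/m$, the unperturbed features satisfy

$$q_t/2\le|h_t|^2\le2q_t\quad\text{for all }t.\tag{10}$$

Write $|h_t|^2=|h_{t-1}|^2+\bar\kappa_t^2|h_{L-t}|^2+\xi_t$. Here $\xi_t$ is a martingale difference with conditional variance at most $Cm^{-1}(|h_{t-1}|^2+\bar\kappa_t^2|h_{L-t}|^2)^2$. By induction $\||h_t|^2\|_2\le(1+C/m)^tq_t$, so $\mathbb E\xi_t^2\le Cq_t^2/m$.

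Kolmogorov's inequality gives $\max_t|\sum_{u\le t}\xi_u/q_u|\le1/8$ with probability at least $1-CL/m$. Since $q_t$ is nondecreasing, Abel summation then gives $|\sum_{u\le t}\xi_u|\le q_t/4$. In particular, the squared encoder norms are within $1/4$ of $1$. Summing the recursion proves (10).

For $\alpha_0=0$ and $\alpha_t^2=q_{t-1}$, the recursion for $S_t$ gives

$$S_t=t+\sum_{j\le N:\ L-jl\le t}\kappa_j^2(2jl+t-L)\le tq_t,\qquad c\,\Gamma_2\le\Sigma\le C\,\Gamma_2 .\tag{11}$$

*Part (b).* Take $\alpha_0=0$ and $\alpha_t=3r\sqrt{q_{t-1}}$. By (11) and Lemma A.4 with $p=m/L$, we have $R_t\le\sqrt{q_t}$ for all $t$ outside an event of probability $L(CLr)^{m/L}$. Assume this and (10).

Let $\tilde h_t$ be the features with weights $W+U$. Put $\zeta_0=0$ and $\zeta_t=U_t\tilde h_{t-1}/\alpha_t$, so that $\tilde h_t=h_t(\zeta)$. Suppose $|\tilde h_u|\le3\sqrt{q_u}$ for all $u<t$. Then $|\zeta_u|\le\|U_u\|_F/r$ for $u\le t$, so $(\zeta_0,\dots,\zeta_t)$ lies in the unit ball. This gives $|\tilde h_t-h_t|\le R_t$, and hence $|\tilde h_t|\le3\sqrt{q_t}$.

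By induction $|\tilde h_L-h_L|\le R_L$. Theorem A.1(a) and (11) now prove (b).

*Part (a).* Letting $r\to0$ in (b) and using Fatou's lemma gives the upper bound on $\lambda_{\max}$.

For the lower bound, use the scales in (11). On (10), each perturbation $\sqrt{q_{t-1}}\,\zeta_t$ equals $U_th_{t-1}$ for some $U_t$ with $\|U_t\|_F^2\le2|\zeta_t|^2$. Theorem A.1(b) then yields $\lambda_{\max}\ge\Sigma/4\ge c\,\Gamma_2$.

Finally, the last layer contributes $|h_{L-1}|^2I$ to $\Theta$. If $l\ge2$, then on (10), outside an event of probability $2^{-m}$, some preactivation of layer $L-1$ is negative. The other layers then contribute a positive semidefinite matrix of rank below $m$. So $\lambda_{\min}=|h_{L-1}|^2$, and (10) applies with $q_{L-1}=\Gamma_0$. ∎

### C.3 The proof of Theorem 3.3

Take $\alpha_0=\rho$ and $\alpha_t=0$ for $t\ge1$. Then $R_L=\mathcal R(x,\rho)$ and $S_t=\rho^2q_t$. Therefore

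$$\Sigma=\rho^2\Big(L+1+\sum_{j\le N}(jl+1)\kappa_j^2\Big)\in\big[\tfrac12\rho^2\Gamma_1,\ 2\rho^2\Gamma_1\big].$$

Theorem A.1(a) gives the tail bound, and integrating it gives the bound on the mean. Theorem A.1(b) with $\rho=1$ shows that, with probability at least $1-CL/m$, the network is linear near $x$ with Jacobian norm at least $\frac12\sqrt{\Gamma_1}$. This is the converse. ∎
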